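\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\title{\Large Global Computation for Item Factor Analysis:\\
Polynomial Time under the Logistic Link, NP-hard under the Probit Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal maximum likelihood is the standard way to fit an item factor model. The objective function contains high-dimensional integrals and is not concave. Stochastic algorithms deal with the integrals, but they are only known to reach a stationary point. In this paper, we ask whether the global maximizer can be computed when the number of factors is unrestricted, and find that the answer depends on the link function. For the logistic model, we give a two-stage stochastic proximal algorithm that computes it with high probability. The running time and the required sample size are polynomial in the number of items and a condition number, for every number of factors up to the number of items. In a long enough test, the conditions hold with high probability after a small random perturbation of any bounded loading matrix. For the probit model, under the same conditions and with data drawn from the model, no polynomial-time algorithm can approach the maximum unless $\mathrm{NP}=\mathrm{RP}$. The positive result rests on an inequality that recovers the logistic parameters from margins of order four, with a polynomial loss even when the items are weakly correlated on many different scales.
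\end{abstract}

\section{Introduction}

Item factor analysis (IFA) explains the responses of $N$ people to $J$ items by $K$ normally distributed factors. Its parameters are usually estimated by marginal maximum likelihood (MML; Bock \& Aitkin, 1981). Two things make this estimator hard to compute when $K$ is large: each term of the likelihood is a $K$-dimensional integral, and the log-likelihood is not concave.

Much progress has been made on the first difficulty. Cai (2010) and S.~Zhang, Chen and Liu (2020) replace quadrature by sampling from the posterior of the factors. Zhang and Chen (2022) place such methods in a stochastic proximal framework that allows constraints and penalties, and they prove convergence to a stationary point. For the second difficulty they recommend multiple starts or a good preliminary estimator, without a guarantee. The statistical theory, however, is about the global maximizer (e.g., Cui \& Xu, 2026). To our knowledge, it has not been known whether this estimator can be computed without a cost exponential in $K$, even when the model is correct.

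In this paper, we show that it can be, under the logistic link. Let $\eta$ be a lower bound for the $K$th eigenvalue of the covariance matrix of the linear predictors, and for the absolute covariances within some small group around each item. Once $N$ exceeds a polynomial in $J/\eta$, our algorithm converges to the global MML estimator at a cost that is polynomial in $J/\eta$ and nearly linear in $N$. Any $K\le J$ is allowed, and no simple structure, sparsity or incoherence is assumed. Because $\eta$ may be polynomially small, the problem also has polynomial smoothed complexity, in the spirit of Spielman and Teng (2004).

We then show that the same statement for the probit link would imply $\mathrm{NP}=\mathrm{RP}$. The two response curves differ by less than $0.01$ after rescaling (Camilli, 1994), and the two models are commonly treated as interchangeable. The reason for the contrast is that probit data determine only thresholds and tetrachoric correlations. The communalities must then be found from the rank constraint, which is a combinatorial problem. Logistic data reveal each communality through the responses to a bounded number of items.

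The plan of following a moment estimator by local likelihood iterations is classical; see Balakrishnan, Wainwright and Yu (2017) for the local part in latent variable models, and Bhaskara, Charikar, Moitra and Vijayaraghavan (2014) for smoothed analysis of moment methods. The main work here is to bound the error of the first stage by a power of $1/\eta$. A bound for fixed $\eta$ would not suffice, since typical covariances shrink as $K$ grows. Our hardness result is closest to that of Tun\c{c}el, Vavasis and Zhou (2023), who prove that splitting a matrix into a diagonal part and a low-rank positive semi-definite part is NP-hard. We borrow their use of Schur complements, and construct instances that meet all conditions of our positive result.

Section~2 sets up the estimation problem, and Section~3 gives the algorithm. Section~4 states the theoretical results, and Section~5 discusses their limits. All proofs are in the appendix.

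\section{Estimation of Item Factor Models}

\subsection{Problem Setup}

Let $y_1,\dots,y_N\in\{0,1\}^J$ be independent response vectors. Person $i$ has factors $\xi_i\sim N(0,\Sigma)$, where $\Sigma$ is a $K\times K$ correlation matrix. Given $\xi_i$, the responses are independent and
$$\PP(Y_{ij}=1\mid\xi_i)=f(d_j+a_j^\top\xi_i).$$
The link $f$ is either the logistic function $\sigma(x)=1/(1+e^{-x})$ or the normal distribution function $\Phi$. Let $A$ be the loading matrix with rows $a_j^\top$, and write $\beta=(d,A,\Sigma)$. The vector of linear predictors $X=d+A\xi$ is $N(d,\Omega)$ with $\Omega=A\Sigma A^\top$. The likelihood thus depends only on $\theta=\theta(\beta)=(d,\Omega)$:
$$l(\theta)=\sum_{i=1}^N\log p_\theta(y_i),\qquad p_\theta(y)=\E\prod_{j=1}^J f\big((2y_j-1)X_j\big).$$
The coordinates of $\theta$ are $d_j$ and $\Omega_{jk}$, $j\le k$. We fix a bound $M\ge2$ throughout and let
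$$\Theta=\{(d,\Omega):\ \Omega\succeq0,\ |d_j|\le M,\ \Omega_{jj}\le M\text{ for all }j\}.$$
This set has no rank constraint. For a set $S$ of items, $\Theta_S$ denotes the same space for those items alone. The margins of the model are $\mu_T(\theta)=\PP_\theta(Y_j=1\text{ for all }j\in T)$. We compare them by
$$\Delta_S(\theta,\bar\theta)=\max_{T\subset S,\ |T|\le4}|\mu_T(\theta)-\mu_T(\bar\theta)|,$$
and omit $S$ when it consists of all items under discussion.

\subsection{Exploratory and Confirmatory Analysis}

We study the estimator
\begin{equation}\label{eq:obj}
\hat\beta\in\argmin_{\beta\in\B}\ -l(\theta(\beta))+R(\beta),\qquad R(\beta)=\lambda\sum_{j,k}|a_{jk}|.
\end{equation}
In \emph{exploratory} IFA, $\lambda=0$ and $\B=\{\beta:\theta(\beta)\in\Theta\}$. Thus $l$ is maximized over all $\theta\in\Theta$ with $\operatorname{rank}\Omega\le K$.

In \emph{confirmatory} IFA, $\lambda\ge0$ and a known design further sets some loadings to zero. We assume that the design fixes the rotation by a set $P$ of $K$ marker items, whose rows $A_P$ form a diagonal matrix with nonnegative entries.

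Given markers with $\Omega_{PP}\succ0$, let $D=\operatorname{diag}(\Omega_{jj}^{1/2},\,j\in P)$ and define
\begin{equation}\label{eq:psi}
\Psi(\theta)=\big(d,\ \Omega_{\cdot P}\Omega_{PP}^{-1}D,\ D^{-1}\Omega_{PP}D^{-1}\big),
\end{equation}
where only the free coordinates of $\beta$ are kept. Then $\Psi(\theta(\beta))=\beta$ in the confirmatory case. In the exploratory case, $\theta(\Psi(\theta))=\theta$ whenever $\Omega$ has rank $K$. Choosing markers there, and leaving all other rows of $A$ free, only fixes a rotation.

\section{Two-Stage Stochastic Proximal Algorithm}

\subsection{General Algorithm}

The algorithm is for the logistic link. For $x\in\R^J$, put $\varepsilon_j=y_j-\sigma(x_j)$. Let $s(y,x)$ be the vector whose entries for $d_j$, $\Omega_{jk}$ $(j<k)$ and $\Omega_{jj}$ are
$$\varepsilon_j,\qquad \varepsilon_j\varepsilon_k,\qquad \{\varepsilon_j^2-\sigma'(x_j)\}/2.$$
These entries are bounded by one, and $\nabla_\theta\log p_\theta(y)=\E_\theta[s(y,X)\mid Y=y]$ by \eqref{eq:price} below.

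\begin{algorithm}[Two-Stage Stochastic Proximal Algorithm]\label{alg}\normalfont~
\begin{itemize}
\item[]\textbf{Input:} Data, $K$, the design and $\lambda$, a subset size $m_*$, a tolerance $\epsilon$, a radius $r$, step constants $\gamma$ and $\kappa$, a burn-in size $\varpi$, and a number of iterations $n$.
\item[]\textbf{Start:}
\begin{enumerate}
\item For each item set $S$ with $|S|\le m_*$, form a grid in $\Theta_S$ that approximates every point of $\Theta_S$ to within $\epsilon$, both in coordinates and in margins. Compute the margins of order at most four to accuracy $\epsilon$. Retain the grid points at which all of them are within $3\epsilon$ of the sample margins.
\item For each coordinate $\theta_a$, set
$$\tilde\theta_a=\max_S\ \min\{\theta_a:\ \theta\text{ is retained for }S\},$$
where $S$ runs over the sets containing the items that index this coordinate.
\item In the exploratory case, choose markers from $\tilde\Omega$ as in Remark~\ref{rmk:marker}. Set $\beta^{(0)}=\Psi(\tilde\theta)$ and $\B_0=\{\beta:\|\beta-\beta^{(0)}\|_\infty\le r\}$.
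\end{enumerate}
\item[]\textbf{Update:} For $t=1,\dots,\varpi+n$, let $1/\gamma_t=1/\gamma+\kappa\max(t-\varpi,0)/2$.
\begin{enumerate}
\item\textbf{Stochastic step:} Independently for each $i$, draw $X_i^{(t)}$ from a law within total variation distance $\gamma_t/N$ of the posterior of $X$ given $y_i$ and $\beta^{(t-1)}$. Let
$$G^{(t)}=-\frac1N\sum_{i=1}^N\Big(\frac{\partial\theta}{\partial\beta}(\beta^{(t-1)})\Big)^{\!\top}s(y_i,X_i^{(t)}).$$
\item\textbf{Proximal step:} Set
$$\beta^{(t)}=\argmin_{\beta\in\B_0}\Big\{\frac{R(\beta)}N+\frac1{2\gamma_t}\big\|\beta-\beta^{(t-1)}+\gamma_tG^{(t)}\big\|^2\Big\}.$$
\end{enumerate}
\item[]\textbf{Output:} $\beta^{(\varpi+n)}$ and $\theta_n=\theta(\beta^{(\varpi+n)})$. If some step is undefined, report failure.
\end{itemize}
\end{algorithm}

\begin{remark}[Starting point]
Most item sets may say little about a given coordinate. Each set gives an approximate lower confidence bound for it, and the algorithm takes the largest. It therefore need not know which sets are informative. The size $m_*$ will depend only on $M$.
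\end{remark}

\begin{remark}[Markers]\label{rmk:marker}
Let $U$ contain $K$ leading orthonormal eigenvectors of $\tilde\Omega$. The strong rank-revealing QR factorization (Gu \& Eisenstat, 1996) finds in polynomial time $K$ rows $P$ such that the least singular value of $U_P$ is at least $\{1+4K(J-K)\}^{-1/2}\ge(1+J^2)^{-1/2}$. We take these items as markers.
\end{remark}

\begin{remark}[Cost of an update]\label{rmk:cost}
The proximal step is soft-thresholding followed by clipping. The negative log posterior density of $\Sigma^{-1/2}\xi_i$ has Hessian between $I$ and $(1+JM/4)I$. For such a target, the Metropolis-adjusted Langevin algorithm, started from a normal law centered near the mode, reaches total variation distance $\delta$ in time polynomial in $K$, $JM$ and $\log(1/\delta)$ (Dwivedi, Chen, Wainwright \& Yu, 2019). We count arithmetic operations, elementary functions and standard random draws at unit cost.
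\end{remark}

\subsection{Comparison with Related Algorithms}

\paragraph{Stochastic proximal methods.} The updates are of the type studied by Atchad\'e, Fort and Moulines (2017) and Zhang and Chen (2022). We use a bounded stochastic gradient and restart the sampler in each iteration, which keeps the local analysis short. The global guarantee comes from the starting stage.

\paragraph{Joint likelihood and spectral methods.} The estimators of Chen, Li and Zhang (2019) and H.~Zhang, Chen and Li (2020) are natural starting points. Their error bounds vanish only as $J$ grows, so they do not ensure that a start lies in the region where the likelihood is concave. The error of $\tilde\theta$ can be made arbitrarily small for a fixed test.

\paragraph{Limited-information methods.} Methods based on tetrachoric correlations (Muth\'en, 1984) use margins of order two, as does the identification theory for probit models (Fang, Guo, Xu, Ying \& Zhang, 2021). They leave a linear factor analysis problem to be solved. We avoid that problem by using margins of orders three and four.

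\section{Theoretical Properties}

Suppose that the data follow the model at a point of $\B$, and let $\theta^*=(d^*,\Omega^*)$ be the true value of $\theta$. For $0<\eta\le1/16$, put
$$m(\eta)=\exp\{C_0(\log\log(1/\eta))^2\},$$
where $C_0$ depends only on $M$ and is fixed in the proof of Theorem~\ref{thm:stab}. We use the following conditions.
\begin{itemize}
\item[H1.] $|d_j^*|\le M-1$ and $\Omega_{jj}^*\le M-1$ for all $j$.
\item[H2.] Every item belongs to a set of at least $m(\eta)$ items in which $|\Omega_{kl}^*|\ge\eta$ for all $k\ne l$.
\item[H3.] In the exploratory case, the $K$th largest eigenvalue of $\Omega^*$ is at least $\eta$. In the confirmatory case, $\Omega_{PP}^*\succeq\eta I$.
\end{itemize}

Condition H1 keeps the truth away from the artificial bounds, and H3 says that all $K$ factors are present. Some condition like H2 is needed, because an item that is uncorrelated with the rest has two parameters and only one observable probability. When $\eta$ is an inverse power of $J$, the size $m(\eta)$ grows more slowly than every power of $J$.

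We first show that low-order margins control the parameters.

\begin{theorem}\label{thm:stab}
Assume the logistic link, H1 and H2. There are constants $m_*$ and $C$, depending only on $M$, such that any items $j,k$, possibly equal, lie in a set $S$ with $|S|\le m_*$ and
$$|d_j-d_j^*|+|\Omega_{jk}-\Omega_{jk}^*|\le C\eta^{-7}\Delta_S(\theta,\theta^*)\qquad\text{for all }\theta\in\Theta_S.$$
In particular, $\|\theta-\theta^*\|_\infty\le C\eta^{-7}\Delta(\theta,\theta^*)$ for all $\theta\in\Theta$.
\end{theorem}

The bound involves neither $J$ nor the rank of either matrix. It is false for the probit link, where $(d,\Omega)$ and $(\sqrt b\,d,\ b(I+\Omega)-I)$ give the same distribution for every $b>1$; see also Matsuda (2026). The next theorem is our main result.

\begin{theorem}\label{thm:main}
Assume the logistic link and H1--H3, with any $1\le K\le J$ and $0\le\lambda\le N^{2/3}$. Put $L=J/\eta$. There are a constant $c$ depending only on $M$, and tuning parameters depending only on $M$, $L$ and $N$, for which the following holds. If $N\ge L^c$, then with probability at least $1-1/N$ over the data:
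\begin{itemize}
\item[(i)] Problem \eqref{eq:obj} has a global minimizer, and all global minimizers give the same $\hat\theta=\theta(\hat\beta)$.
\item[(ii)] For every $n\ge1$, Algorithm~\ref{alg} uses at most $Nn\{L\log(Nn)\}^c$ operations, and
$$\E\|\theta_n-\hat\theta\|^2\le\frac{L^c}{Nn}.$$
\item[(iii)] If $\lambda=0$, then $\E\{l(\hat\theta)-l(\theta_n)\}\le L^c/n$.
\end{itemize}
The expectations are over the sampling in the algorithm, with the data fixed.
\end{theorem}

Part (iii) concerns the total log-likelihood, not its average. After burn-in, a number of iterations that does not depend on $N$ brings it within any given distance of its global maximum. The conditions are typical in the following sense.

\begin{corollary}\label{cor}
Fix $M_0$ and let $M=(M_0+1)^2+1$. Take any $K\le J$, any $d^*$ with $|d_j^*|\le M_0$, and any $J\times K$ matrix $A^0$ with row norms at most $M_0$. Let $\Sigma^*=I$ and $a_{jk}^*=a_{jk}^0+\tau K^{-1/2}U_{jk}$, where the $U_{jk}$ are independent and uniform on $[-1,1]$, and $J^{-\log J}\le\tau\le1$. If $J\ge J_0(M_0)$, then with probability at least $1-1/J$, conditions H1--H3 hold for exploratory IFA with $\eta=\tau^2J^{-8}$. Hence Theorem~\ref{thm:main} applies with $L=J^9/\tau^2$.
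\end{corollary}

Finally, the logistic link cannot be replaced by the probit link, whatever algorithm is used.

\begin{theorem}\label{thm:hard}
Consider exploratory IFA with the probit link. Suppose that there are a constant $c$ and a randomized algorithm, running in time polynomial in $N$, $J$ and $1/\eta$, with the following property. Whenever H1--H3 hold and $N\ge(J/\eta)^c$, it takes the data, $K$ and $\eta$, and with probability at least $2/3$ returns $\bar\beta\in\B$ such that
$$l(\theta(\bar\beta))\ge\max_{\beta\in\B}l(\theta(\beta))-\sqrt N.$$
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

Any near-maximizer is accepted here, so the obstacle is not a lack of identification. In the hard instances, all covariances $\Omega_{jk}^*$ are at least $1/4$.

\section{Concluding Remarks}

We have shown that, with enough data from the model, sampling-based optimization can compute the global MML estimator of a logistic item factor model at polynomial cost, for any number of factors. The same is impossible for the probit model unless $\mathrm{NP}=\mathrm{RP}$, although its posteriors are also log-concave. Efficient posterior sampling is therefore not enough to make estimation tractable.

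The results have several limits. First, $C_0$, $m_*$ and $c$ come from compactness and Ramsey arguments. They are not explicit and are likely to be very large, so the starting stage is not proposed for practical use. Second, that stage relies on the exact form of the link and on normal factors. Third, we allow a penalty only when markers fix the rotation. The $L_1$-penalized exploratory estimator of Zhang and Chen (2022) also requires a global search over rotations, which we do not address.

\appendix
\section{Proof of Theorem \ref{thm:stab}}

We use the following notation.
\begin{itemize}
\item $C$ and $c$ are positive constants that depend only on $M$ and may change from line to line.
\item $Z$ is standard normal, $\mathcal S_vg(x)=\E g(x+\sqrt vZ)$, and $\Lambda_v=\mathcal S_v\sigma$ for $v\ge0$.
\item For an item with intercept $d$ and variance $\Omega_{jj}=v$, we put $\nu_n=\Lambda_v^{(n)}(d)$, $u=\nu_2/\nu_1^2$ and $w=\nu_3/\nu_1^3$. Thus $\nu_0$ is its first margin and $\nu_1\ge c$.
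\item A bar marks a quantity computed at a second parameter $\bar\theta$, and $\Delta=\Delta(\theta,\bar\theta)$.
\end{itemize}

For $g$ with bounded derivatives, Price's (1958) formula gives
\begin{equation}\label{eq:price}
\frac{\partial\E g(X)}{\partial d_j}=\E\partial_jg,\qquad
\frac{\partial\E g(X)}{\partial\Omega_{jk}}=\E\partial_j\partial_kg\ \ (j<k),\qquad
\frac{\partial\E g(X)}{\partial\Omega_{jj}}=\tfrac12\E\partial_j^2g.
\end{equation}
So margins of order at most four have bounded derivatives of every order on the convex set $\Theta$. Taylor's formula and the chain rule remain valid at singular $\Omega$, as one sees by adding $tI$ and letting $t\downarrow0$.

We record two consequences. Since $\E\sigma'(X_j)\ge c$ and $\E\sigma'(X_j)\sigma'(X_k)\ge c$ on $\Theta$, integration along the segment from $\theta$ to $\bar\theta$ gives the first of the bounds
\begin{equation}\label{eq:pair}
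\begin{aligned}
|d_j-\bar d_j|+|\Omega_{jk}-\bar\Omega_{jk}|&\le C\big(\Delta+|\Omega_{jj}-\bar\Omega_{jj}|+|\Omega_{kk}-\bar\Omega_{kk}|\big),\\
|\bar\Omega_{jk}|&\le C(|\Omega_{jk}|+\Delta)\qquad(j\ne k).
\end{aligned}
\end{equation}
The second holds because $c|\Omega_{jk}|\le|\operatorname{Cov}(Y_j,Y_k)|\le C|\Omega_{jk}|$. It therefore suffices to control the diagonal of $\Omega$.

Next, split at most four items into blocks, and let $\omega$ collect the covariances between blocks. Replacing $\omega$ by $t\omega$, $0\le t\le1$, stays in $\Theta$. Expand a polynomial in the margins about $\omega=0$ through degree $n-1$. In integral form, the remainder $\mathrm{rem}(\theta)$ is a sum of monomials of degree $n$ in $\omega$, each multiplied by a bounded Lipschitz function of $\theta$. Hence, if $\|\omega\|,\|\bar\omega\|\le C\zeta$,
\begin{equation}\label{eq:rem}
|\mathrm{rem}(\theta)-\mathrm{rem}(\bar\theta)|\le C\big(\zeta^n\|\theta-\bar\theta\|_\infty+\zeta^{n-1}\|\omega-\bar\omega\|\big).
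\end{equation}

The first lemma isolates the property of the logistic curve that the probit curve lacks. Zeros are real and are counted with multiplicity.

\begin{lemma}\label{lem:zero}
(a) If $b\ne0$ and $(d,b,v)\ne(\bar d,\bar b,\bar v)$, then $\Lambda_v(d+bx)-\Lambda_{\bar v}(\bar d+\bar bx)$ has at most three zeros.

(b) If $(\alpha_0,\alpha_1,\alpha_2)\ne0$, then $(\alpha_0+\alpha_1x)\Lambda_v'(x)+\alpha_2\Lambda_v''(x)$ has at most three zeros.

(c) On $[-M,M]\times[0,M]$, we have $|d-\bar d|+|v-\bar v|\le C(|\nu_0-\bar\nu_0|+|u-\bar u|+|w-\bar w|)$.
\end{lemma}

\begin{proof}
We use two classical facts (Karlin, 1968). A nonzero linear combination of $n$ real exponentials has at most $n-1$ zeros. If $g\not\equiv0$ is continuous and grows at most exponentially, then for $v>0$ the number of zeros of $\mathcal S_vg$ is at most the number of sign changes of $g$.

(a) The case $\bar b=0$ is clear. Otherwise assume, by symmetry, that $\tau=v/b^2\le\bar v/\bar b^2$. The difference equals $\mathcal S_\tau$ applied to $\sigma(d+bx)-\Lambda_s(\bar d+\bar bx)$, where $s=\bar v-\tau\bar b^2\ge0$. After an affine change of variable, the latter function is $\sigma(\alpha+qx)-\Lambda_s(x)$ with $(\alpha,q,s)\ne(0,1,0)$. Multiplying by $1+e^{\alpha+qx}$ and shifting the normal variable gives
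$$e^{\alpha+qx}\{1-\Lambda_s(x)\}-\Lambda_s(x)=\mathcal S_sg(x),\qquad g(x)=e^{\alpha-q^2s/2}e^{qx}\sigma(qs-x)-\sigma(x).$$
Up to a positive factor, $g(x)$ equals
$$e^{\alpha-q^2s/2}\big(e^{qx}+e^{(q+1)x}\big)-e^x-e^{-qs}e^{2x}.$$
This vanishes identically only if $(\alpha,q,s)=(0,1,0)$. It thus has at most three zeros, and neither smoothing adds any.

(b) The function equals $\mathcal S_v$ applied to $\sigma'(x)\{\alpha_0+\alpha_1x-(\alpha_2-\alpha_1v)\tanh(x/2)\}$. The expression in braces is either a nonzero affine function, or its second derivative has exactly one zero. Apply Rolle's theorem.

(c) The derivatives of orders $0,\dots,3$ of $x\mapsto\Lambda_v(d+x/\nu_1)$ at zero are $(\nu_0,1,u,w)$. By (a), the map $(d,v)\mapsto(\nu_0,u,w)$ is injective. If $(\dot d,\dot v)$ is in the kernel of its derivative, then with $b=1/\nu_1$ the function
$$(\dot d+\dot bx)\Lambda_v'(d+bx)+\tfrac12\dot v\Lambda_v''(d+bx)$$
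has a zero of order four. So $\dot d=\dot v=0$ by (b). A smooth injective map with injective derivative on a compact convex set has a Lipschitz inverse.
\end{proof}

We will combine this lemma with a simple observation. Let $F$ be bounded and strictly increasing, and let $g$ be continuous, of polynomial growth, with at most three zeros. Then
\begin{equation}\label{eq:test}
\E\{g(Z)F(Z)^n\}\ne0\quad\text{for some }n\in\{0,1,2,3\}.
\end{equation}
Indeed, $g\prod_i\{F-F(x_i)\}$ has constant sign when the $x_i$ are the sign changes of $g$.

The next three lemmas treat strong covariances, a weakly correlated group, and an item weakly correlated with a group. All parameters lie in $\Theta_S$ for the items concerned.

\begin{lemma}\label{lem:strong}
For each $\rho>0$ there is an integer $m$, depending only on $\rho$ and $M$, with the following property. If $\theta,\bar\theta$ are parameters for items $0,\dots,m$ and $|\Omega_{0k}|\ge\rho$ for $k=1,\dots,m$, then $|\Omega_{00}-\bar\Omega_{00}|\le m\Delta$.
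\end{lemma}

\begin{proof}
Suppose there is a counterexample for every $m$. Its $\Delta$ is less than $M/m$. By the pigeonhole principle and Ramsey's theorem, for each $n$ and large $m$ there are $n$ items among $1,\dots,m$ on which each of $d_k$, $\Omega_{kk}$, $\Omega_{0k}$, $\Omega_{kl}$ $(k\ne l)$, and each barred counterpart, varies by at most $1/n$. Relabel them $1,\dots,n$ and pass to a convergent subsequence. The two limits are parameters for items $0,1,2,\dots$ in which items $1,2,\dots$ are exchangeable. Their margins agree up to order four.

Positive semi-definiteness for every number of items gives $0\le\Omega_{kl}\le\Omega_{kk}$ and $\Omega_{0k}^2\le\Omega_{00}\Omega_{kl}$. So the first limit has the representation
$$X_k=d+bZ+\sqrt vZ_k\ \ (k\ge1),\qquad X_0=d_0+b_0Z+\sqrt{v_0}Z_0,$$
with independent standard normal variables, $b>0$ and $b_0\ne0$. The second has the same form with $\bar b\ge0$. Put $F(x)=\Lambda_v(d+bx)$ and $H(x)=\Lambda_{v_0}(d_0+b_0x)$. Functions inside expectations are evaluated at $Z$.

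\emph{The limits are equal.} We have $\E F^n=\E\bar F^n$ for $n\le4$. In particular $\bar F$ is not constant, so $\bar b>0$. Suppose $(d,b,v)\ne(\bar d,\bar b,\bar v)$. By Lemma~\ref{lem:zero}(a), $F-\bar F$ has at most three zeros. Let $x_i$ be its sign changes, and let $Q$ be a polynomial with $Q'(t)=\prod_i\{t-F(x_i)\}$. Both curves increase and they agree at each $x_i$, so $F(x)$ and $\bar F(x)$ lie on the same side of each $F(x_i)$. Hence $Q(F)-Q(\bar F)$ has constant sign and is nonzero almost everywhere. This is impossible, since $\deg Q\le4$. So $(d,b,v)=(\bar d,\bar b,\bar v)$. Now $\E(H-\bar H)F^n=0$ for $n\le3$. By Lemma~\ref{lem:zero}(a) and \eqref{eq:test}, the parameters of item $0$ agree as well.

\emph{At the limit, the margins of order at most four of items $0,\dots,5$ have injective derivative.} Let $(\dot d,\dot\Omega)$ be in the kernel. Write $F_i(x)=\Lambda_v^{(i)}(d+bx)$ and $t_k=\dot\Omega_{kk}$. For $T\subset\{1,\dots,5\}$ of size $n\le4$, formula \eqref{eq:price} gives
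$$0=\sum_{k\in T}\E(\dot d_kF_1+\tfrac12t_kF_2)F^{n-1}+\sum_{k<l\text{ in }T}\dot\Omega_{kl}\,\E F_1^2F^{n-2}.$$
The cases $n=1,2$ show that $\dot d_k=\alpha_0t_k$ and $\dot\Omega_{kl}=\alpha_1(t_k+t_l)$ for constants $\alpha_0,\alpha_1$. After Gaussian integration by parts, the equation becomes
$$0=\E(gF^{n-1})\sum_{k\in T}t_k,\qquad g(x)=(\alpha_0+\alpha_1x/b)F_1(x)+(\tfrac12-\alpha_1)F_2(x).$$
The coefficients of $g$ cannot all vanish. By Lemma~\ref{lem:zero}(b) and \eqref{eq:test}, the expectation is nonzero for some $1\le n\le4$. All sums of $n$ of the five numbers $t_k$ then vanish, so every $t_k$ is zero.

Define $H_i$ in the same way as $F_i$. The margins of $T\cup\{0\}$, $n=|T|\le3$, now give
$$0=\E(\dot d_0H_1+\tfrac12\dot\Omega_{00}H_2)F^n+\sum_{k\in T}\dot\Omega_{0k}\,\E H_1F_1F^{n-1}.$$
By the case $n=1$, the $\dot\Omega_{0k}$ have a common value $\alpha$. Integration by parts gives $\E g_0F^n=0$ for $n\le3$, where
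$$g_0(x)=(\dot d_0+\alpha x/b)H_1(x)+(\tfrac12\dot\Omega_{00}-\alpha b_0/b)H_2(x).$$
As before, all its coefficients vanish. The kernel is trivial.

On items $0,\dots,5$, both sequences of counterexamples thus converge to one point at which the derivative is injective. So $|\Omega_{00}-\bar\Omega_{00}|$ is eventually at most a fixed multiple of $\Delta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:weak}
The following holds for all sufficiently small $\zeta$, depending only on $M$. If the covariances among seven items have the same sign and satisfy $\zeta^{21/20}\le|\Omega_{kl}|\le\zeta$ for $k\neq l$, then $\max_k|\Omega_{kk}-\bar\Omega_{kk}|\le C\zeta^{-4}\Delta$ for every $\bar\theta$.
\end{lemma}

\begin{proof}
We may assume $\Delta\le\zeta$, so that $|\bar\Omega_{kl}|\le C\zeta$ by \eqref{eq:pair}. Let $\omega$ be the vector of off-diagonal entries, $z_{kl}=\nu_{1,k}\nu_{1,l}\Omega_{kl}$, and $\delta=\max_k(|d_k-\bar d_k|+|\Omega_{kk}-\bar\Omega_{kk}|)$.

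Regard a monomial $\prod\Omega_{kl}^{n_{kl}}$ as a multigraph on $T$. By \eqref{eq:price}, its Taylor coefficient in $\mu_T$ at $\omega=0$ is $\prod_k\nu_{\deg k,k}/\prod n_{kl}!$. This factors over connected components, so the joint cumulant of $(Y_k)_{k\in T}$ keeps only the connected multigraphs. Its terms of lowest degree are the spanning trees. For $2\le|T|\le4$, a tree contributes the product of $z_{kl}$ over its edges, of $u_k$ over its vertices of degree two, and of $w_k$ over those of degree three. The remainder obeys \eqref{eq:rem} with $n=|T|$. The cumulants at $\theta$ and $\bar\theta$ differ by at most $C\Delta$.

For $|T|=2$, this gives $\|z-\bar z\|\le C(\Delta+\zeta^2\delta+\zeta\|\omega-\bar\omega\|)$. Also $\|\omega-\bar\omega\|\le C(\|z-\bar z\|+\zeta\delta)$. For small $\zeta$, it follows that
$$\|z-\bar z\|\le C(\Delta+\zeta^2\delta),\qquad\|\omega-\bar\omega\|\le C(\Delta+\zeta\delta).$$
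Put $b_{k,T}=\prod_{l\in T\setminus\{k\}}z_{kl}$. The cumulants of orders three and four then give
\begin{align*}
\Big|\sum_{k\in T}b_{k,T}(u_k-\bar u_k)\Big|&\le C(\Delta+\zeta^3\delta),&|T|&=3,\\
\Big|\sum_{k\in T}b_{k,T}(w_k-\bar w_k)\Big|&\le C(\Delta+\zeta^4\delta+\zeta^3\|u-\bar u\|_\infty),&|T|&=4.
\end{align*}

Each system has the form $|\sum_{k\in T}b_{k,T}x_k|\le E$ for all $T$ of size $n$. Its weights have one sign, and their absolute values lie between $b_-=c\zeta^{21(n-1)/20}$ and $b_+=C\zeta^{n-1}$. Some $n$ of the seven $x_k$ are all nonnegative or all nonpositive, and these satisfy $|x_k|\le E/b_-$. Combining any other item with $n-1$ of them gives $\|x\|_\infty\le nEb_+/b_-^2$. Therefore
$$\|u-\bar u\|_\infty\le C(\zeta^{-11/5}\Delta+\zeta^{4/5}\delta),\qquad\|w-\bar w\|_\infty\le C(\zeta^{-4}\Delta+\zeta^{1/2}\delta).$$
Lemma~\ref{lem:zero}(c) yields $\delta\le C(\zeta^{-4}\Delta+\zeta^{1/2}\delta)$. For small $\zeta$, the last term can be absorbed.
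\end{proof}

Let $\mathcal E$ be the compact set of parameters for items $1,2,3$ with a common intercept, a common variance, and a common nonnegative covariance.

\begin{lemma}\label{lem:root}
The following holds for all sufficiently small $\rho$, depending only on $M$. Suppose that the parameter $\theta_{123}$ of items $1,2,3$ is within $\rho$ of $\mathcal E$ in the maximum norm, and that $\omega=(\Omega_{01},\Omega_{02},\Omega_{03})=te$ with $0<|t|\le\rho$ and $e\in[1,1+\rho]^3$. Then, for every $\bar\theta$,
$$|\Omega_{00}-\bar\Omega_{00}|\le C|t|^{-3}E,\qquad E=\Delta+\|\theta_{123}-\bar\theta_{123}\|_\infty.$$
\end{lemma}

\begin{proof}
We may assume $E\le|t|$, so that $\|\bar\omega\|\le C|t|$. Let $\nu_n,u,w$ refer to item $0$, and put $z=\nu_1\omega$ and $\delta=|d_0-\bar d_0|+|\Omega_{00}-\bar\Omega_{00}|$. Let $\mu=(\mu_T)_{T\subset\{1,2,3\}}$, and let $\partial$ be the gradient in $(d_1,d_2,d_3)$. Expansion in $\omega$ gives
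$$(\mu_{T\cup\{0\}})_T=\nu_0\mu+(z\cdot\partial)\mu+\frac u2(z\cdot\partial)^2\mu+\frac w6(z\cdot\partial)^3\mu+\mathrm{rem}.$$
Subtract the same identity at $\bar\theta$. By \eqref{eq:rem} with $n=4$ and $\|\omega-\bar\omega\|\le C(\|z-\bar z\|+|t|\delta)$,
\begin{equation}\label{eq:root}
\Big\|\big((z-\bar z)\cdot\partial\big)\mu+\frac{u-\bar u}2(z\cdot\partial)^2\mu+\frac{w-\bar w}6(z\cdot\partial)^3\mu\Big\|\le C(E+|t|\,\|z-\bar z\|+t^4\delta).
\end{equation}

We claim that $\partial_1\mu,\partial_2\mu,\partial_3\mu,(e\cdot\partial)^2\mu,(e\cdot\partial)^3\mu$ are linearly independent when $\theta_{123}\in\mathcal E$ and $e=(1,1,1)$. In a linear relation, the entries with $|T|=1$ force the first three coefficients to be equal. On $\mathcal E$ we can write $\mu_T=\E\Lambda_v(d+bZ)^{|T|}$ with $b\ge0$. The relation thus says that
$$(\alpha_1\partial_d+\alpha_2\partial_d^2+\alpha_3\partial_d^3)\,\E\Lambda_v(d+bZ)^n=0,\qquad n=0,\dots,3.$$
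If $b>0$, the left side is $\E g(Z)\Lambda_v(d+bZ)^n$, where $g=\sum_i\alpha_ib^{-i}\mathrm{He}_i$ is a combination of Hermite polynomials of degree at most three. By \eqref{eq:test}, $g=0$. If $b=0$, the operator annihilates $\{\Lambda_v(\cdot)-\Lambda_v(d)\}^n$ at $d$. Taking $n=3,2,1$ gives $\alpha_3=\alpha_2=\alpha_1=0$. This proves the claim.

By compactness, the least singular value of these five vectors is bounded below, uniformly for all small $\rho$. The left side of \eqref{eq:root} is therefore at least $c(\|z-\bar z\|+t^2|u-\bar u|+|t|^3|w-\bar w|)$. Absorb the term $|t|\,\|z-\bar z\|$ and apply Lemma~\ref{lem:zero}(c) to get $\delta\le C(|t|^{-3}E+|t|\delta)$. The result follows for small $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Fix $\rho\le1/3$ so small that Lemma~\ref{lem:root} holds and Lemma~\ref{lem:weak} holds for $\zeta\le\rho$. Let $m$ be given by Lemma~\ref{lem:strong}, and put $n=\max(7,\,m+1,\,\lceil4M/\rho\rceil+1)$. We apply the lemmas with $\theta^*$ as the first parameter and an arbitrary $\theta$ as the second.

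Take an item, call it $0$, and consider the other members of its set in H2. If $m$ of them have $|\Omega_{0k}^*|\ge\rho$, Lemma~\ref{lem:strong} gives $|\Omega_{00}-\Omega_{00}^*|\le C\Delta$. Otherwise discard those members. Classify the rest by the sign of $\Omega_{0k}^*$, by the interval $[\eta(1+\rho)^i,\eta(1+\rho)^{i+1})$ that contains $|\Omega_{0k}^*|$, and by intervals of length $\rho/4$ that contain $d_k^*$ and $\Omega_{kk}^*$. There are at most $C\log(1/\eta)$ classes. Keep the largest.

Let $\zeta_0=\rho$ and $\zeta_{i+1}=\zeta_i^{21/20}$. Color each remaining pair by the sign of $\Omega_{kl}^*$, by an interval of length $\rho/4$ containing it, and by which of $(\rho,M],(\zeta_1,\zeta_0],(\zeta_2,\zeta_1],\dots$ contains $|\Omega_{kl}^*|$. Since $|\Omega_{kl}^*|\ge\eta$, we need only $q$ colors, with $2\le q\le C\log\log(1/\eta)$. Every $q$-coloring of the pairs of $q^{qn}$ points has $n$ points whose pairs have one color (Graham, Rothschild \& Spencer, 1990). We fix $C_0$ so large that
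$$\frac{m(\eta)-m-1}{C\log(1/\eta)}\ge q^{qn}\qquad\text{for all }\eta\le1/16,$$
and obtain $n$ such items.

If their absolute covariances exceed $\rho$, apply Lemma~\ref{lem:strong} to three of them. Otherwise apply Lemma~\ref{lem:weak} to seven of them, with $\zeta=\zeta_i\ge\eta$. In either case, \eqref{eq:pair} gives three items with $\|\theta_{123}-\theta_{123}^*\|_\infty\le C\eta^{-4}\Delta$.

By positive semi-definiteness, the average covariance among the $n$ items is at least $-M/(n-1)\ge-\rho/4$. Hence $-\rho/2\le\Omega_{12}^*\le\Omega_{11}^*+\rho/4$, and $\theta_{123}^*$ is within $\rho$ of $\mathcal E$. Lemma~\ref{lem:root} applies with $|t|\ge\eta$ and gives $|\Omega_{00}-\Omega_{00}^*|\le C\eta^{-7}\Delta$.

The argument used at most $n+1$ items, chosen from $\theta^*$ alone. For items $j,k$, let $S$ be the union of their two sets and apply \eqref{eq:pair}. The theorem holds with $m_*=2n+2$.
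\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor}}

We begin with a standard likelihood ratio bound, in the manner of Wong and Shen (1995).

\begin{lemma}\label{lem:lr}
For either link, with probability at least $1-1/(2N)$,
$$N\Delta(\theta,\theta^*)^2\le2\{l(\theta^*)-l(\theta)\}+CJ^2\log(2JN)\qquad\text{for all }\theta\in\Theta.$$
\end{lemma}

\begin{proof}
Write $X=d+B\xi$ with $\xi\sim N(0,I_J)$. Both links satisfy $|\log f(x)|\le C(1+x^2)$ and $|(\log f)'(x)|\le C(1+|x|)$. Jensen's inequality gives $p_\theta(y)\ge e^{-CJ}$. So the posterior mean of $e^{\|\xi\|^2/4}$ is at most $e^{CJ}$, and that of $\|\xi\|^2$ is at most $CJ$. Every partial derivative of $\log p_\theta(y)$ in $(d,B)$ is therefore bounded by $CJ$. Hence there is a set $\mathcal N\subset\Theta$ with $\log|\mathcal N|\le CJ^2\log(2JN)$ that approximates every $\log p_\theta$ uniformly to within $1/N$.

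Let $\mathrm{TV}$ be the total variation distance between $p_\theta$ and $p_{\theta^*}$, so that $\Delta(\theta,\theta^*)\le\mathrm{TV}$. Then
$$\E e^{\{l(\theta)-l(\theta^*)\}/2}=\Big(\sum_y\sqrt{p_\theta(y)p_{\theta^*}(y)}\Big)^N\le(1-\mathrm{TV}^2)^{N/2}\le e^{-N\Delta^2/2}.$$
By Markov's inequality and a union bound, $N\Delta^2\le l(\theta^*)-l(\theta)+2\log(2N|\mathcal N|)$ on $\mathcal N$, with the stated probability. Passing to a general $\theta$ changes $l$ by at most $1$ and $\Delta$ by at most $2/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $L\ge16$, constants can be absorbed into powers of $L$. We choose $\kappa$ and $r$ first, then $\epsilon$, and the lower bound on $N$ last.

We have $|\sigma^{(k)}|\le C_k\sigma$ for each $k$. By \eqref{eq:price}, all partial derivatives of $\log p_\theta(y)$ in $\theta$ of orders one to three are thus bounded by an absolute constant. We work on the event that Lemma~\ref{lem:lr} holds and that the following are within $N^{-1/3}$ of their expectations: the sample margins of order at most four, and the first and second partial derivatives of $l/N$ at $\theta^*$. By Hoeffding's inequality, this event has probability at least $1-1/N$ when $N\ge L^c$.

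\emph{Step 1: the starting point.} Suppose $N^{-1/3}\le\epsilon$. For every $S$, the grid point approximating $\theta^*$ is retained, so $\tilde\theta_a\le\theta_a^*+\epsilon$. Every retained point has $\Delta_S(\theta,\theta^*)\le5\epsilon$. The set $S$ from Theorem~\ref{thm:stab} therefore gives $\tilde\theta_a\ge\theta_a^*-C\eta^{-7}\epsilon$. Thus
\begin{equation}\label{eq:init}
\|\tilde\theta-\theta^*\|_\infty\le C\eta^{-7}\epsilon.
\end{equation}
The grids have bounded dimension and the integrals have dimension at most four. The cost is $CNJ^4+(J/\epsilon)^C$.

In the exploratory case, let $\delta$ be the spectral norm of $\tilde\Omega-\Omega^*$. By H3, $\Omega^*\succeq(\eta-\delta)UU^\top-2\delta I$. For $\epsilon\le L^{-c}$, Remark~\ref{rmk:marker} gives
\begin{equation}\label{eq:marker}
\Omega_{PP}^*\succeq\frac{\eta}{4J^2}I.
\end{equation}
This also holds in the confirmatory case. All bounds below are uniform over marker sets satisfying \eqref{eq:marker}, so $P$ may depend on the data.

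\emph{Step 2: curvature.} By \eqref{eq:psi} and \eqref{eq:marker}, $\Psi$ is $L^c$-Lipschitz within distance $L^{-c}$ of $\theta^*$. The point $\beta^*=\Psi(\theta^*)$ has entries bounded by $L^c$. Its marker loadings and the eigenvalues of its $\Sigma$ are at least $L^{-c}$. By H1, a ball of radius $L^{-c}$ about $\beta^*$ lies in $\B$. On this ball, $\theta(\beta)$ and $h(\beta)=-l(\theta(\beta))/N$ have derivatives of orders one to three bounded by $L^c$.

Let $\mathcal I$ be the Fisher information of one response vector at $\beta^*$. For a unit vector $x$ and small $t>0$, Theorem~\ref{thm:stab} gives
$$t\le L^c\|\theta(\beta^*+tx)-\theta^*\|_\infty\le L^c\,C\eta^{-7}\sum_y|p_{\theta(\beta^*+tx)}(y)-p_{\theta^*}(y)|.$$
Divide by $t$ and let $t\to0$. By the Cauchy--Schwarz inequality, the sum divided by $t$ has limit at most $(x^\top\mathcal Ix)^{1/2}$. So $\mathcal I\succeq3\kappa I$ for some $\kappa=L^{-c}$.

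By the chain rule, $\|\nabla^2h(\beta^*)-\mathcal I\|\le L^cN^{-1/3}\le\kappa$. The bound on third derivatives now gives $r$ and $\gamma$, both inverse powers of $L$, such that
\begin{equation}\label{eq:convex}
\beta\in\B\quad\text{and}\quad\kappa I\preceq\nabla^2h(\beta)\preceq\gamma^{-1}I\qquad\text{whenever }\|\beta-\beta^*\|_\infty\le2r.
\end{equation}

\emph{Step 3: global optimality.} By \eqref{eq:init}, we can choose $\epsilon=L^{-c}$ so that $\|\beta^{(0)}-\beta^*\|_\infty\le r/4$. Then $\B_0$ contains $\beta^*$ and lies in the region \eqref{eq:convex}.

Let $\beta\in\B$ have objective value at most that of $\beta^*$. Then $l(\theta^*)-l(\theta(\beta))\le R(\beta^*)\le L^cN^{2/3}$. Lemma~\ref{lem:lr} and Theorem~\ref{thm:stab} give $\|\theta(\beta)-\theta^*\|_\infty\le L^cN^{-1/6}$. If $N$ exceeds a large enough power of $L$, then $\Psi(\theta(\beta))$ is within $r/4$ of $\beta^*$, and so is interior to $\B_0$. It has the same $\theta$ and the same objective value as $\beta$. Hence the unique minimizer $\hat\beta$ of the strongly convex function $h+R/N$ on $\B_0$ is interior to $\B_0$ and is a global minimizer on $\B$. Every global minimizer has the same $\theta$. This proves (i).

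\emph{Step 4: the updates.} Since $s$ is bounded and the draws are independent, $G^{(t)}$ estimates $\nabla h(\beta^{(t-1)})$ with conditional bias of norm at most $b_t=L^c\gamma_t/N$ and conditional variance at most $L^c/N$. The proximal map is nonexpansive, and $\hat\beta$ is a fixed point of the exact update. By \eqref{eq:convex}, the errors $e_t=\E\|\beta^{(t)}-\hat\beta\|^2$ satisfy
\begin{align*}
e_t&\le\E\big\{(1-\kappa\gamma_t)\|\beta^{(t-1)}-\hat\beta\|+\gamma_tb_t\big\}^2+\gamma_t^2L^c/N\\
&\le(1-\kappa\gamma_t)e_{t-1}+\gamma_tb_t^2/\kappa+\gamma_t^2L^c/N\ \le\ (1-\kappa\gamma_t)e_{t-1}+\gamma_t^2V/N,
\end{align*}
where $V$ is a power of $L$. A burn-in $\varpi=\lceil L^c\log N\rceil$ gives $e_t\le2\gamma_tV/(\kappa N)$ at $t=\varpi$. This bound persists by induction, because $\gamma_{t-1}=\gamma_t/(1-\kappa\gamma_t/2)$ for $t>\varpi$ and $1-x\le(1-x/2)^2$. Thus $e_{\varpi+n}\le4V/(\kappa^2Nn)$. Together with Step 1 and Remark~\ref{rmk:cost}, this proves (ii).

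If $\lambda=0$, then $\nabla h(\hat\beta)=0$, and \eqref{eq:convex} gives $\E\{l(\hat\theta)-l(\theta_n)\}\le Ne_{\varpi+n}/(2\gamma)$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Condition H1 always holds. The loadings are independent, with densities at most $\sqrt K/(2\tau)$. Put $x=\tau J^{-4}$. Then $\PP(|a_{k1}^*|\le x)\le x\sqrt K/\tau$. If $|a_{k1}^*|>x$ and $j\ne k$, conditioning on all loadings except $a_{j1}^*$ shows that $|\Omega_{jk}^*|\le x^2$ has probability at most $x\sqrt K/\tau$. So all off-diagonal entries exceed $x^2=\eta$ in absolute value, except with probability $J^{5/2}x/\tau$.

For each column of $A^*$, choose a unit vector orthogonal to the other columns and depending only on them. It has a coordinate of absolute value at least $J^{-1/2}$. Hence the column is within $x\sqrt K$ of the span of the others with probability at most $xK\sqrt J/\tau$. If this happens for no column, the least singular value of $A^*$ is at least $x$, which gives H3.

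The total failure probability is at most $2J^{-3/2}\le1/J$ for $J\ge4$. Finally, $\log\log(1/\eta)=O(\log\log J)$, so $m(\eta)\le J$ for large $J$. Then H2 holds with the set of all items.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}

We reduce from positive one-in-three satisfiability, which is NP-complete (Garey \& Johnson, 1979, problem LO4). An instance has variables $i$ and clauses $q$, each clause being a set of three variables. It asks for $x_i\in\{0,1\}$ with $\sum_{i\in q}x_i=1$ for every $q$. Let $n$ bound the numbers of variables and clauses; we may assume that $n$ is large.

\emph{Construction.} Let $\mathcal Q$ consist of three reference points $o_1,o_2,o_3$, two points $i,i^+$ for each variable, and the clauses. For distinct $a,b\in\mathcal Q$, define
$$W_{ab}=\begin{cases}
1&\text{for a pair of reference points},\\
2&\text{for }\{o_1,i\},\ \{o_1,i^+\},\ \{i,i^+\},\\
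5&\text{for }\{o_1,q\},\\
0&\text{for }\{o_2,q\},\\
2n+2&\text{for all other pairs, which we call free}.
\end{cases}$$
Let $\mathcal P$ be the family of subsets of $\mathcal Q$ consisting of the free pairs and the sets $p_i=\{o_1,i,i^+\}\cup\{q:i\in q\}$. Let $\mathcal G$ be a further set of $\lceil1/\epsilon\rceil$ points, where $\epsilon\le1/n$ is an inverse power of $n$ chosen below. The items are the elements of $\mathcal P\cup\mathcal Q\cup\mathcal G$. For $p\in\mathcal P$ and $a\in\mathcal Q$, put $W_{pa}=W_{ap}=1_{\{a\in p\}}$. All other off-diagonal entries of $W$ are zero. Set
$$K=|\mathcal P|+2,\qquad H=(2n+2)|\mathcal P|+1,\qquad\Gamma_{jj}=1,\qquad\Gamma_{jk}=\tfrac14(1+W_{jk}/H)\quad(j\ne k).$$
Reject the instance unless $\Gamma\succeq I/2$. Otherwise generate $N$ response vectors by recording which coordinates of independent $N(0,\Gamma)$ vectors are positive. This takes polynomial time, up to a negligible total variation error, and uses no knowledge of a solution.

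\emph{A satisfiable instance gives a model satisfying H1--H3.} Let $x$ be a solution. Define $g_a=1$ at the reference points, $g_i=g_{i^+}=x_i$, and $g_q=0$. Put $z_{p_i}=2-x_i$, and for a free pair put
$$z_{\{a,b\}}=2n+2-g_ag_b-\sum_{i:\,a,b\in p_i}z_{p_i}.$$
Then $1\le z_p\le2n+2$ for all $p\in\mathcal P$. Checking the five cases gives
\begin{equation}\label{eq:gadget}
W_{ab}=g_ag_b+\sum_{p\in\mathcal P:\,a,b\in p}z_p\qquad(a\ne b\text{ in }\mathcal Q).
\end{equation}
Take an orthonormal basis $e_0,e_*,(e_p)_{p\in\mathcal P}$ of $\R^K$, and let
$$v_p=e_p/\sqrt{z_p},\qquad v_a=g_ae_*+\sum_{p\ni a}\sqrt{z_p}\,e_p,\qquad v_j=0\ \ (j\in\mathcal G).$$
Then $v_j^\top v_k=W_{jk}$ for $j\ne k$, and $\|v_j\|^2\le H$. Define
$$b_j=\tfrac12(e_0+v_j/\sqrt H),\qquad a_j^*=b_j/\sqrt{1-\|b_j\|^2},\qquad d^*=0,\qquad\Sigma^*=I.$$
This probit model has zero thresholds and tetrachoric correlations $b_j^\top b_k=\Gamma_{jk}$, so it is the law of the generated data.

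We have $\|a_j^*\|\le1$ and $\Omega_{jk}^*\ge1/4$. The vector $e_0$, then each $e_p$, and then $e_*$ (using $o_1$) can be written as combinations of the $a_j^*$ with coefficients at most $n^C$, using only one item of $\mathcal G$. So H3 holds with $\eta=n^{-C}$, whatever $\epsilon$ is. As $J\ge n\ge m(\eta)$ for large $n$, H1 and H2 hold too.

\emph{A near-maximizer gives a solution.} Choose $N\ge(J/\eta)^c$, polynomial in $n$, with $2\sqrt N+CJ^2\log(2JN)\le N\epsilon^2$, and run the supposed algorithm. If the instance is satisfiable, Lemma~\ref{lem:lr} shows that with probability above $1/2$ its output $\bar\theta$ has $\Delta(\bar\theta,\theta^*)\le\epsilon$.

The first margins show that the thresholds of $\bar\theta$ are $O(\epsilon)$. At zero thresholds and tetrachoric correlation $t$, a second margin equals $1/4+\arcsin(t)/(2\pi)$. So the tetrachoric correlations of $\bar\theta$ are $\Gamma_{jk}+O(\epsilon)$. Since $\bar\Omega$ has rank at most $K$, rescaling its factorization gives vectors $t_j\in\R^K$ with
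$$\|t_j\|^2\le4,\qquad t_j^\top t_k=1+W_{jk}/H+O(\epsilon)\quad(j\ne k).$$
Their average $t_{\mathcal G}$ over $\mathcal G$ satisfies $\|t_{\mathcal G}\|^2=1+O(\epsilon)$ and $t_{\mathcal G}^\top t_j=1+O(\epsilon)$ for $j\notin\mathcal G$. Project these $t_j$ onto the orthogonal complement of $t_{\mathcal G}$ and multiply by $\sqrt H$. The resulting Gram matrix $G$ on $\mathcal P\cup\mathcal Q$ satisfies
$$\operatorname{rank}G\le|\mathcal P|+1,\qquad G_{jj}\le4H,\qquad G_{jk}=W_{jk}+O(H\epsilon)\quad(j\ne k).$$

Write $\approx$ for equality up to an error $n^C\epsilon$, where $C$ does not depend on the choice of small $\epsilon$. Each $p\in\mathcal P$ has some $W_{pa}=1$, so $G_{pp}\ge1/(8H)$ by the Cauchy--Schwarz inequality. Put $\bar z_p=1/G_{pp}$. Then $G_{\mathcal P\mathcal P}$ is invertible and $G_{\mathcal P\mathcal P}^{-1}\approx\operatorname{diag}(\bar z_p)$. Its Schur complement in $G$ is positive semi-definite of rank at most one, so it equals $\bar g\bar g^\top$ with $\bar g_a^2\le4H$. Thus \eqref{eq:gadget} holds for $(\bar g,\bar z)$, with $\approx$ in place of equality.

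Let $\bar x_i=2-\bar z_{p_i}$. The three reference pairs give $\bar g_{o_1}^2\approx\bar g_{o_2}^2\approx1$. The three pairs for variable $i$ give $\bar g_{o_1}\bar g_i\approx\bar g_{o_1}\bar g_{i^+}\approx\bar g_i\bar g_{i^+}\approx\bar x_i$, and hence $\bar x_i^2\approx\bar x_i$. The pair $\{o_2,q\}$ gives $\bar g_q\approx0$, and then $\{o_1,q\}$ gives $\sum_{i\in q}\bar x_i\approx1$. Choose $\epsilon$ so that these last errors are below $1/100$. Rounding the $\bar x_i$ then gives a solution.

We accept only after verifying the rounded assignment. Unsatisfiable instances are never accepted, and satisfiable ones are accepted with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atchad\'e, Y. F., Fort, G., \& Moulines, E. (2017). On perturbed proximal gradient algorithms. \emph{Journal of Machine Learning Research, 18}.

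Balakrishnan, S., Wainwright, M. J., \& Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. \emph{Annals of Statistics, 45}, 77--120.

Bhaskara, A., Charikar, M., Moitra, A., \& Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. \emph{Proceedings of the 46th ACM Symposium on Theory of Computing}.

Bock, R. D., \& Aitkin, M. (1981). Marginal maximum likelihood estimation of item parameters: Application of an EM algorithm. \emph{Psychometrika, 46}, 443--459.

Cai, L. (2010). High-dimensional exploratory item factor analysis by a Metropolis--Hastings Robbins--Monro algorithm. \emph{Psychometrika, 75}, 33--57.

Camilli, G. (1994). Origin of the scaling constant $d=1.7$ in item response theory. \emph{Journal of Educational and Behavioral Statistics, 19}, 293--295.

Chen, Y., Li, X., \& Zhang, S. (2019). Joint maximum likelihood estimation for high-dimensional exploratory item factor analysis. \emph{Psychometrika, 84}, 124--146.

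Cui, C., \& Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

Dwivedi, R., Chen, Y., Wainwright, M. J., \& Yu, B. (2019). Log-concave sampling: Metropolis--Hastings algorithms are fast. \emph{Journal of Machine Learning Research, 20}.

Fang, G., Guo, J., Xu, X., Ying, Z., \& Zhang, S. (2021). Identifiability of bifactor models. \emph{Statistica Sinica, 31}.

Garey, M. R., \& Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.

Graham, R. L., Rothschild, B. L., \& Spencer, J. H. (1990). \emph{Ramsey Theory} (2nd ed.). Wiley.

Gu, M., \& Eisenstat, S. C. (1996). Efficient algorithms for computing a strong rank-revealing QR factorization. \emph{SIAM Journal on Scientific Computing, 17}, 848--869.

Karlin, S. (1968). \emph{Total Positivity}. Stanford University Press.

Matsuda, T. (2026). Empirical Bayes 1-bit matrix completion. arXiv:2605.09509.

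Muth\'en, B. (1984). A general structural equation model with dichotomous, ordered categorical, and continuous latent variable indicators. \emph{Psychometrika, 49}, 115--132.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Transactions on Information Theory, 4}, 69--72.

Spielman, D. A., \& Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{Journal of the ACM, 51}, 385--463.

Tun\c{c}el, L., Vavasis, S. A., \& Zhou, J. (2023). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. \emph{Foundations of Computational Mathematics}.

Wong, W. H., \& Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics, 23}, 339--362.

Zhang, H., Chen, Y., \& Li, X. (2020). A note on exploratory item factor analysis by singular value decomposition. \emph{Psychometrika, 85}, 358--372.

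Zhang, S., \& Chen, Y. (2022). Computation for latent variable model estimation: A unified stochastic proximal framework. \emph{Psychometrika, 87}, 1473--1502. arXiv:2008.07214.

Zhang, S., Chen, Y., \& Liu, Y. (2020). An improved stochastic EM algorithm for large-scale full-information item factor analysis. \emph{British Journal of Mathematical and Statistical Psychology, 73}, 44--71.

\endgroup
\end{document}
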